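\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{The trace-distance strong converse exponent of quantum privacy amplification is NP-hard to approximate within any factor below two}
\author{Claude}
\date{Autonomous unpublished manuscript}

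\begin{document}
\maketitle

\begin{abstract}
When privacy amplification is run at a rate above the conditional entropy, the trace distance between its output and an ideal key tends to one exponentially fast. For the best hash function, the exponent is determined up to a factor of two by an explicit expression in Petz conditional R\'enyi entropies. We prove that no polynomial-time algorithm improves on this factor unless P${}={}$NP. Precisely, for every $c<2$ it is NP-hard to approximate the exponent within a factor $c$, given the classical-quantum state and the rate as input. The same hardness holds for the exponent of the error with which the eavesdropper tells apart two random messages encrypted with the key. We also show, without any complexity assumption, that for almost every source of three or more equiprobable pure qubit states, the best hash function has a strictly smaller exponent than random hashing at every rate above the conditional entropy. This disproves an inequality for the smoothed min-entropy conjectured by Salzmann and Datta.
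\end{abstract}

\section{Introduction}

Many tasks in quantum information theory have a sharp threshold rate, beyond which the error of every protocol approaches one exponentially fast in the number of copies of the resource. The speed of this convergence for the best protocol is the \emph{strong converse exponent}. When the threshold is given by a simple entropic quantity, the exponent has often turned out to be given by a R\'enyi version of that quantity. Much work has gone into identifying the right version for each task.

In this paper we consider quantum privacy amplification \cite{Renner,RK}. Alice and Bob hash a shared string to obtain a key which should be uniform and independent of a quantum system held by an eavesdropper, Eve. The threshold is the conditional entropy $H(X|E)$. If the error is measured by fidelity or purified distance, the strong converse exponent is known. It was found by Li and Yao \cite{LY} when Eve's marginal in the ideal state is optimised, and by Rubboli and Tomamichel \cite{RuT} when it is fixed; see also \cite{BY,LQZ}.

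The error criterion of cryptography is, however, the trace distance, for which the problem has remained open. Salzmann and Datta \cite{SD} proved that the exponent of every sequence of hash functions is at least $\Phi(R)/2$, where $\Phi(R)$ is the Petz R\'enyi expression in \eqref{eq:Phi} below. They conjectured an inequality for the smoothed min-entropy which would remove the factor $1/2$. Shen, Gao and Cheng \cite{SGC} proved the lower bound $\Phi(R)$ for the average over a strongly 2-universal family of hash functions. The exponent of universal hashing was studied further in \cite{RT,RC,CGLQ}, with tight asymptotics in \cite{RC}. These results leave open how much Alice and Bob gain by fitting the hash function to the source.

We show that the gain can be as large as the bound of \cite{SD} allows, and that it is NP-hard to decide whether it is available. The factor of two in that bound is therefore the exact threshold for polynomial-time approximation. In particular, unless P${}={}$NP, no efficiently computable combination of divergences or convex programs gives the exponent. Computational hardness is known for capacities of quantum channels \cite{BS}. Here, in contrast, the threshold rate is easy to compute, and the difficulty lies entirely in the speed at which security is lost.

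\subsection{The setup of quantum privacy amplification}

A \emph{source} is a classical-quantum (c-q) state
\[
\rho_{XE}=\sum_{x\in\X}p_x\kb{x}\otimes\rho_E^x
\]
with $\X$ finite and $E$ finite dimensional. Logarithms are to base 2. Given $n$ copies and a rate $R\ge0$, Alice and Bob apply a function $f:\X^n\to\Z_n$ with $|\Z_n|=M:=\lfloor2^{nR}\rfloor$. This produces
\[
\rho^f_{Z_nE^n}=\sum_{z\in\Z_n}\kb z\otimes\rho_z,\qquad
\rho_z:=\sum_{x\in f^{-1}(z)}p_x\rho^x_{E^n},
\]
where $p_x$ and $\rho^x_{E^n}$ are the products along the string $x$. We call the sets $f^{-1}(z)$ \emph{bins}. Define
\begin{equation}\label{eq:sc}
S(f):=1-\frac12\Big\|\rho^f_{Z_nE^n}-\frac{\1_{\Z_n}}{M}\otimes\rho_E^{\otimes n}\Big\|_1,\qquad
sc_1(R):=\liminf_{n\to\infty}\frac{-\log\max_fS(f)}{n}.
\end{equation}
Thus $1-\max_fS(f)$ is the minimal conversion error $\Delta_1(\X^n\to\Z_n)$ of \cite{SD}, and $sc_1(R)$ is the strong converse exponent in trace distance. A smaller exponent is better for Alice and Bob. We compare it with
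\begin{equation}\label{eq:Phi}
\Phi(R):=\max_{0\le\alpha\le1}\Big((1-\alpha)R-\log\Tr\big(\rho_{XE}^\alpha(\1_X\otimes\rho_E)^{1-\alpha}\big)\Big),
\end{equation}
where a zeroth power denotes the support projection. For $\alpha<1$ the bracket equals $(1-\alpha)(R-H_\alpha(X|E))$, with $H_\alpha$ the Petz conditional R\'enyi entropy. One has $\Phi(R)>0$ if and only if $R>H(X|E)$.

In statements about algorithms, the input is the matrix $\rho_{XE}$ and the number $2^R$, with rational entries. The sizes of $\X$ and $E$ are not fixed.

\section{Main results}

\begin{itemize}
\item \textbf{The approximation threshold is two:} The bound of \cite{SD} and random hashing together give
\[
\tfrac12\Phi(R)\le sc_1(R)\le\Phi(R)
\]
(Theorem~\ref{thm:two}), and $\Phi(R)$ can be computed in polynomial time. Our main result, Theorem~\ref{thm:main}, is that for every $c\in(1,2)$ and every constant $\theta\ge26/(2-c)$ it is NP-hard to distinguish between
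\[
sc_1(R)\le\theta\qquad\text{and}\qquad sc_1(R)\ge c\,\theta .
\]
This holds even if $X$ is uniform and all the states $\rho_E^x$ have the same support.

\item \textbf{Random hashing is typically suboptimal at every rate:} For almost every source of three or more equiprobable pure qubit states, $sc_1(R)<\Phi(R)$ for all $R>H(X|E)$ (Theorem~\ref{thm:qubit}). It follows that the min-entropy smoothed in generalised trace distance can increase under a function, contrary to the conjecture in \cite{SD}.

\item \textbf{Hardness for secure communication:} Suppose that Alice uses the key to encrypt one of two random messages known to Eve. For the hash function which maximises Eve's error probability, the exponent of that probability is also NP-hard to approximate within any factor below two (Theorem~\ref{thm:messages}).
\end{itemize}

The mechanism behind the main result is a cancellation. The vectors $u+\sqrt w\,v$ and $u-\sqrt w\,v$, with $u\perp v$ and $w$ small, are both nearly orthogonal to $v$, but their span contains $v$. We construct sources for which $S(f)$ is roughly $w^{n}$ if the bins produce such cancellations at every position, and roughly $w^{2n}$ otherwise. A bin can produce them efficiently when it follows a proper 3-colouring of a given graph. The main work is to show that if the graph is far from 3-colourable, then no function of $n$ copies can do so, for any $n$.

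\section{Preliminaries}

\subsection{The overlap of two positive operators}

For $A,B\ge0$ let
\begin{equation}\label{eq:O}
O(A,B):=\min_{0\le\Lambda\le\1}\big(\Tr A(\1-\Lambda)+\Tr B\Lambda\big)=\tfrac12\big(\Tr(A+B)-\|A-B\|_1\big).
\end{equation}
This quantity is symmetric, homogeneous of degree one, jointly concave and additive over direct sums. It is nondecreasing in each argument, and it does not decrease when a quantum channel is applied to both arguments. For unit vectors,
\begin{equation}\label{eq:pure}
O(\kb\phi,\kb{\phi'})=1-\sqrt{1-|\langle\phi|\phi'\rangle|^2}\ge\tfrac12|\langle\phi|\phi'\rangle|^2 .
\end{equation}
In this notation
\begin{equation}\label{eq:SO}
S(f)=\sum_{z\in\Z_n}O\big(\rho_z,\rho_E^{\otimes n}/M\big).
\end{equation}
We use the quantum Chernoff bound \cite{ACM,NS} in its unnormalised form (see \cite{AMV}):
\begin{equation}\label{eq:Chernoff}
\lim_{n\to\infty}\frac{-\log O(A^{\otimes n},B^{\otimes n})}{n}=-\log\min_{0\le\alpha\le1}\Tr\big(A^\alpha B^{1-\alpha}\big).
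\end{equation}

\subsection{The 3-colouring game}\label{sec:game}

Our reduction starts from the following consequence of the PCP theorem.

\begin{theorem}[Petrank \cite{Petrank}]\label{thm:Petrank}
There is a constant $\delta\in(0,1)$ such that it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\delta$ of the edges monochromatic.
\end{theorem}

We fix this $\delta$ and call graphs of the second kind \emph{far from 3-colourable}. Given a graph, orient its edges arbitrarily and let $\cQ$ be the set of edges, called \emph{questions}. Let $\cA$ be the set of the six ordered pairs of distinct colours, called \emph{answers}. An answer to a question is thus a proper colouring of the two endpoints of that edge.

A \emph{test} is a triple $\tau=(y,q_+,q_-)$ drawn as follows. With probability $1/2$, $y$ is a special symbol $\star$, and $q_+,q_-$ are independent uniform edges. Otherwise $y$ is a vertex drawn with probability proportional to its degree, and $q_+,q_-$ are independent uniform edges at $y$. Each of $q_\pm$ is uniform on $\cQ$, and given $y$ they are independent and identically distributed. The \emph{report} $\pi_y(q,a)$ is the colour which the answer $a$ to $q$ gives to $y$. For $y=\star$ it is a fixed symbol.

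A \emph{$k$-fold test} consists of $k$ independent tests, with reports taken componentwise. For $g:\cQ^k\times\cA^k\to[0,\infty)$ write $\bar g(q):=\sum_ag(q,a)$ and $\|\bar g\|^2:=\bE_q\,\bar g(q)^2$, with $q$ uniform. The next lemma is an instance of the analytic approach to parallel repetition of Dinur and Steurer \cite{DS}. We prove it in the form that we need.

\begin{lemma}\label{lem:game}
Let the graph be far from 3-colourable and put $\lambda:=1-\delta^2/512$. For all $k\ge1$ and $g_\pm:\cQ^k\times\cA^k\to[0,\infty)$,
\[
\bE_\tau\sum_{a_+,a_-}g_+(q_+,a_+)\,g_-(q_-,a_-)\,\1\big[\pi_y(q_+,a_+)=\pi_y(q_-,a_-)\big]\le\lambda^k\,\|\bar g_+\|\,\|\bar g_-\|,
\]
where $\tau=(y,q_+,q_-)$ is a $k$-fold test.
\end{lemma}

\begin{proof}
For $k=1$ define the linear maps $Tg:=\bar g$ and
\[
(Gg)(y,b):=\bE_{q|y}\sum_{a:\,\pi_y(q,a)=b}g(q,a),\qquad\text{with}\qquad\|Gg\|^2:=\bE_y\sum_b(Gg)(y,b)^2 .
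\]
We first show that
\begin{equation}\label{eq:base}
\|Gg\|^2\le\lambda\|Tg\|^2\qquad\text{for all }g\ge0 .
\end{equation}
Fix $h=Tg$ with $\|h\|=1$. The left-hand side is convex in $g$, so we may assume that $g(q,a)=h(q)\1[a=a(q)]$ for some choice of answers $a(q)$. Put $\mu:=\bE h$ and $v:=\sqrt{1-\mu^2}$. Let $\bE'$ be the expectation over tests conditioned on $y\ne\star$, write $h_\pm:=h(q_\pm)$, and let $\chi$ indicate that the two reports differ. Since $\bE'[h_+h_-]\le1$,
\begin{equation}\label{eq:Gg}
\|Gg\|^2\le\tfrac12\mu^2+\tfrac12\big(1-\bE'[h_+h_-\chi]\big).
\end{equation}
Colour each vertex by the report of a random incident edge. An edge can be monochromatic only if its own answer disagrees with this colouring at one of its endpoints. Hence $\delta\le2\,\bE'\chi$. Moreover $h_+h_--\mu^2=(h_+-\mu)h_-+\mu(h_--\mu)$, so by Cauchy--Schwarz
\[
\bE'[h_+h_-\chi]\ge\mu^2\delta/2-2v .
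\]
If $v\ge\delta/16$, then \eqref{eq:Gg} is at most $1-v^2/2\le\lambda$. Otherwise $\mu^2\ge1/2$ and $\bE'[h_+h_-\chi]\ge\delta/8$, so \eqref{eq:Gg} is at most $1-\delta/16\le\lambda$. This proves \eqref{eq:base}.

Both $G$ and $T$ preserve nonnegativity. We can therefore apply \eqref{eq:base} to one tensor factor at a time, with the other output coordinates fixed, and obtain $\|G^{\otimes k}g\|^2\le\lambda^k\|T^{\otimes k}g\|^2$ for $g\ge0$. The left-hand side in the lemma is the inner product of $G^{\otimes k}g_+$ and $G^{\otimes k}g_-$, so the claim follows from Cauchy--Schwarz.
\end{proof}

\section{The strong converse exponent and random hashing}

\begin{theorem}\label{thm:two}
For every source and every $R\ge0$ we have $\frac12\Phi(R)\le sc_1(R)\le\Phi(R)$.
\end{theorem}

The lower bound is the trace-distance strong converse of Salzmann and Datta \cite{SD}. The upper bound is achievability by random hashing, for which see \cite{RC,CGLQ}. We claim no novelty for it, and include a short proof to keep the paper self-contained.

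\begin{proof}[Proof of the upper bound]
Write $A_x:=p_x\rho^x_{E^n}$ for $x\in\X^n$, and $B:=\rho_E^{\otimes n}/M$, so that $\sum_xA_x=MB$. We show that a uniformly random $f$ satisfies
\begin{equation}\label{eq:random}
\bE_fS(f)\ge\frac18\sum_xO(A_x,B)=\frac18\,O\big(\rho_{XE}^{\otimes n},\1_{X^n}\otimes B\big).
\end{equation}
The bound then follows from $M\le2^{nR}$ and \eqref{eq:Chernoff}.

Let $Q(A,B)$ be the minimum of $\Tr A(\1-\Lambda)^2+\Tr B\Lambda^2$ over Hermitian $\Lambda$. Then $O/4\le Q\le O$. The first inequality follows by using the projection $\{\Lambda>1/2\}$ in \eqref{eq:O}, and the second from $\Lambda^2\le\Lambda$ for $0\le\Lambda\le\1$.

Let $\Lambda_x$ be a minimiser for $Q(A_x,B)$, and put $a_x:=\Tr A_x(\1-\Lambda_x)^2$ and $b_x:=\Tr B\Lambda_x^2$. With $K\circ L:=(KL+LK)/2$, stationarity reads
\[
Y_x:=A_x\circ(\1-\Lambda_x)=B\circ\Lambda_x .
\]
It gives $\Tr Y_x=a_x+b_x=Q(A_x,B)$. Let $K_z:=\sum_{x\in f^{-1}(z)}\Lambda_x$. Completing squares shows that, for Hermitian $\Lambda$,
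\[
\Tr A_x(\1-\Lambda)^2\ge\Tr Y_x(\1-\Lambda)-\frac{a_x}4,\qquad
\Tr B\Lambda^2\ge\sum_{x\in f^{-1}(z)}\Tr Y_x\Lambda-\frac14\Tr BK_z^2 .
\]
Adding these within each bin, and then over the bins, we get
\[
S(f)\ge\sum_zQ(\rho_z,B)\ge\sum_x\Big(\frac34a_x+b_x\Big)-\frac14\sum_z\Tr BK_z^2 .
\]
With $K:=\sum_x\Lambda_x$ we have $\bE_f\sum_z\Tr BK_z^2\le\sum_xb_x+\Tr BK^2/M$. By Cauchy--Schwarz,
\[
\Tr BK^2=\sum_x\Tr Y_xK\le\sum_x\sqrt{a_x\Tr A_xK^2}\le\Big(M\,\Tr BK^2\sum_xa_x\Big)^{1/2},
\]
so $\Tr BK^2/M\le\sum_xa_x$. Hence $\bE_fS(f)\ge\frac12\sum_x(a_x+b_x)$, which implies \eqref{eq:random}.
\end{proof}

\begin{remark}
After diagonalising $\rho_{XE}$ and $\rho_E$, \eqref{eq:Phi} is the maximum of an explicit concave function of one variable. So $\Phi(R)/2$ approximates $sc_1(R)$ within a factor of two, and can be computed to any given number of digits in polynomial time. The proof above uses only pairwise independence of the values of $f$. Together with \cite{SGC} it shows that $\Phi(R)$ is the exact exponent of strongly 2-universal hashing.
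\end{remark}

Before turning to hardness, we show that random hashing can be improved already for very small sources, and arbitrarily close to the threshold rate.

\begin{theorem}\label{thm:qubit}
Let $E$ be a qubit. Suppose that two symbols $x,x'$ have $p_x=p_{x'}>0$ and pure states $\ket\psi,\ket{\psi'}$ with
\begin{equation}\label{eq:phase}
\operatorname{Im}\big(\bra\psi\rho_E\ket{\psi'}\langle\psi'|\psi\rangle\big)\ne0 .
\end{equation}
Then $sc_1(R)<\Phi(R)$ for every $R>H(X|E)$.
\end{theorem}

For three or more equiprobable pure states, the left-hand side of \eqref{eq:phase} is a nonzero polynomial in their Bloch vectors. So the condition holds for almost every such source.

\begin{proof}
Let $\varphi(\alpha)$ be the function maximised in \eqref{eq:Phi}. It is concave and analytic, with $\varphi(1)=0<\Phi(R)$. It therefore has a unique maximiser $\alpha_0$, and $s:=1-\alpha_0\in(0,1]$.

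By \eqref{eq:phase}, $0<|\langle\psi|\psi'\rangle|<1$ and $\rho_E$ has two distinct eigenvalues. Thus $\rho_E^s=c_0\1+c_1\rho_E$ with $c_0$ real and $c_1>0$, and the number $\zeta:=\bra\psi\rho_E^s\ket{\psi'}\langle\psi'|\psi\rangle$ is not real. Choose $k\ge1$ with $\operatorname{Re}\zeta^k\le0$. Let $\Psi,\Psi'$ be the $k$-th tensor powers of the two vectors, with phases chosen so that $o:=\langle\Psi|\Psi'\rangle\in(0,1)$. Put $W:=(\rho_E^{\otimes k})^s$, so that $\operatorname{Re}\bra\Psi W\ket{\Psi'}\le0$.

The operator $\kb\Psi+\kb{\Psi'}$ has eigenvectors $\Psi\pm\Psi'$ with eigenvalues $1\pm o$. Hence
\begin{align*}
\Tr\Big(\big(\kb\Psi+\kb{\Psi'}\big)^{\alpha_0}W\Big)
&=\frac12\sum_\pm(1\pm o)^{-s}\Big(\bra\Psi W\ket\Psi+\bra{\Psi'}W\ket{\Psi'}\pm2\operatorname{Re}\bra\Psi W\ket{\Psi'}\Big)\\
&>\bra\Psi W\ket\Psi+\bra{\Psi'}W\ket{\Psi'} .
\end{align*}
Here we used that $t\mapsto t^{-s}$ is decreasing and strictly convex.

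Consider the source obtained from $k$ copies by merging the two strings $(x,\dots,x)$ and $(x',\dots,x')$, and let $\varphi_1$ be its function at rate $kR$. The two strings are equiprobable, so the last inequality gives $\varphi_1(\alpha_0)<k\Phi(R)$. Adjoin $L$ further copies of the original source. The resulting source has the function $\varphi_1+L\varphi$ at rate $(k+L)R$. Now $\varphi_1<k\Phi(R)$ in a neighbourhood of $\alpha_0$, and outside this neighbourhood $\varphi$ stays below $\Phi(R)$ by a fixed amount. For large $L$ it follows that
\[
\max_\alpha\big(\varphi_1(\alpha)+L\varphi(\alpha)\big)<(k+L)\Phi(R).
\]
Every hash function on copies of the new source is a hash function on copies of the original one. The upper bound of Theorem~\ref{thm:two}, applied to the new source, completes the proof.
\end{proof}

\begin{remark}
Salzmann and Datta conjectured that the min-entropy smoothed in generalised trace distance satisfies
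\[
H_{\min}^{\eps,\mathcal D}(X^n|E^n)\ge H_{\min}^{\eps,\mathcal D}(f(X^n)|E^n),
\]
and showed that this would imply $sc_1(R)\ge\Phi(R)$ \cite{SD}. By Theorem~\ref{thm:qubit} the conjecture is false.
\end{remark}

\section{Hardness of approximating the strong converse exponent}

\begin{theorem}\label{thm:main}
Fix $c\in(1,2)$ and $\theta\ge26/(2-c)$. Given $\rho_{XE}$ and $2^R$, it is NP-hard to distinguish $sc_1(R)\le\theta$ from $sc_1(R)\ge c\,\theta$. This remains true if $X$ is uniform and all the states $\rho_E^x$ have the same support.
\end{theorem}

\begin{remark}
The reduction gives bounds for every $n$, so the theorem also holds with $\limsup$ in \eqref{eq:sc}. It does not exclude a formula for $sc_1$ which itself contains a hard optimisation, and it makes no claim about sources of fixed dimension. We leave open whether $sc_1$ is computable at all.
\end{remark}

\subsection{The source associated with a graph}\label{sec:source}

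Fix $\eps\in(0,1)$ and $w=1/(N^2+2)$ for an integer $N\ge2$. With $\lambda$ as in Lemma~\ref{lem:game}, choose integers $\ell,d$ such that
\begin{equation}\label{eq:param}
\lambda^{\eps\ell}\le w^2,\qquad d\ge w^{-2/\eps}.
\end{equation}
These constants do not depend on the graph. From now on a test is an $\ell$-fold test of positive probability, and $\nu$ denotes the distribution of tests. Let $X$ be uniform on
\[
\X:=\{+,-\}\times\cQ^\ell\times\cA^\ell\times\{1,\dots,d\},\qquad\text{and let}\qquad R:=\log(6^\ell d).
\]
A symbol $x=(s,q,a,j)$ is \emph{incident} to a test $\tau=(y,q_+,q_-)$ if $q=q_s$. In that case its \emph{label} is
\[
m(\tau,x):=(\pi_y(q,a),j).
\]
Let $\cL_\tau$ be the set of possible labels, so that $|\cL_\tau|\ge d$. For either sign $s$, the label is uniform on $\cL_\tau$ when $(a,j)$ is uniform.

Eve's space is $\cH_E:=\bigoplus_\tau\cH_\tau$. The block $\cH_\tau$ has an orthonormal basis consisting of a vector $\ket0$ and vectors $\ket{u_m},\ket{r_m}$ for $m\in\cL_\tau$. In each block define the unit vectors
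\[
\ket{\psi_{s,m}}:=\sqrt{1-2w}\,\ket{u_m}+s\sqrt{2w}\,\ket{\phi_m},\qquad
\ket{\phi_m}:=\frac{\ket0+\ket{r_m}}{\sqrt2}.
\]
For $x=(s,q,a,j)$ let
\[
\xi^x:=\bigoplus_{\tau:\ x\text{ incident to }\tau}|\cQ|^\ell\,\nu(\tau)\,\kb{\psi_{s,m(\tau,x)}} .
\]
This is a state because $q_s$ is uniform under $\nu$. Averaging over the sign removes the cross terms:
\begin{equation}\label{eq:signavg}
\frac12\sum_{s}\kb{\psi_{s,m}}=(1-2w)\kb{u_m}+2w\kb{\phi_m}.
\end{equation}
So the average of the $\xi^x$ is $\rho_E=\bigoplus_\tau\nu(\tau)\sigma_\tau$, where $\sigma_\tau$ is the average of \eqref{eq:signavg} over $m\in\cL_\tau$. Since $\kb{\phi_m}\le\kb0+\kb{r_m}$,
\begin{equation}\label{eq:sigmahat}
\sigma_\tau\le\hat\sigma_\tau:=2w\kb0+\kappa_\tau,
\end{equation}
where $\kappa_\tau$ is a state supported on $\ket0^\perp$ with $\|\kappa_\tau\|\le1/d\le w^2$. In particular,
\begin{equation}\label{eq:sigmabounds}
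\|\hat\sigma_\tau\|\le2w,\qquad\bra{\psi_{s,m}}\hat\sigma_\tau\ket{\psi_{s,m}}\le3w^2 .
\end{equation}
Finally, Eve's states are
\[
\rho_E^x:=(1-\eta)\xi^x+\eta\rho_E,\qquad\eta:=w^{2\lceil\log|\X|\rceil}.
\]
Their average is $\rho_E$, and they all have the same support. The noise serves only to give this last property. All matrix entries are rational, since $\sqrt{w(1-2w)}=N/(N^2+2)$. The source can be written down in time polynomial in the size of the graph.

\begin{proposition}\label{prop:gap}
For this source and rate, the following hold for every $n\ge1$.
\begin{enumerate}
\item[(i)] If the graph is 3-colourable, there is an $f:\X^n\to\Z_n$ with
\[
O(M\rho_z,M\rho_{z'})\ge\tfrac12(w/2)^n\quad\text{for all }z,z'\in\Z_n,\qquad\text{and}\qquad S(f)\ge\tfrac12(w/2)^n .
\]
\item[(ii)] If the graph is far from 3-colourable, every $f:\X^n\to\Z_n$ has $S(f)\le(418\,w^{2-\eps})^n$.
\end{enumerate}
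\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Proposition~\ref{prop:gap}]
Take $\eps=(2-c)/2$, and choose $N$ with $\theta-2\le\log(1/w)\le\theta-1$. For a 3-colourable graph, $sc_1(R)\le\log(2/w)\le\theta$. For a graph far from 3-colourable,
\[
sc_1(R)\ge(2-\eps)(\theta-2)-9\ge c\,\theta+\eps\theta-13\ge c\,\theta .
\]
The claim follows from Theorem~\ref{thm:Petrank}.
\end{proof}

\subsection{Colourable graphs}

A hash function must assign every symbol to a bin, so one colouring alone is not enough. We use all its images under permutations of the colours. This way of covering all answers goes back to \cite{FK,FHKS}.

\begin{proof}[Proof of Proposition~\ref{prop:gap}(i)]
Fix a proper colouring, and let $a^*(q)\in\cA^\ell$ be the answer it gives to $q\in\cQ^\ell$. The group $S_3$ of colour permutations acts simply transitively on $\cA$. So for each symbol $(s,q,a,j)$ there is a unique $g\in S_3^\ell$ with $a=g\,a^*(q)$. Map this symbol to $(g,j)$, and let $f$ apply this map to each of the $n$ copies. The key is uniform on a set of size $(6^\ell d)^n=M$.

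Consider one copy, a value $(g,j)$ and a test $\tau$. Exactly two symbols with this value are incident to $\tau$, one of each sign. Both answers come from the same colourings, so the two symbols have the same label $m$. By \eqref{eq:signavg}, the average of $\xi^x$ over the symbols with value $(g,j)$ is at least
\[
\bigoplus_\tau\nu(\tau)\,2w\kb{\phi_m},
\]
where $m$ depends on $\tau$ and $(g,j)$.

Now take $n$ copies and any two keys $z,z'$. We have $\langle\phi_m|\phi_{m'}\rangle\ge1/2$ for all labels $m,m'$. Applying \eqref{eq:pure} in each block, we see that the two conditional states without noise have overlap at least $(2w)^n\cdot\frac12\,4^{-n}$. The noise is a channel on Eve's system, so it does not decrease the overlap. This proves the first claim. The second follows from \eqref{eq:SO} and concavity, because $\rho_E^{\otimes n}$ is the average of the states $M\rho_{z'}$.
\end{proof}

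\subsection{Graphs far from colourable}

We bound the weight of $\rho_E^{\otimes n}$ on the support of an arbitrary bin, first within one block. Fix tests $\tau=(\tau_1,\dots,\tau_n)$ and put $\hat\sigma:=\bigotimes_i\hat\sigma_{\tau_i}$. A \emph{point} is a pair $(s,m)$ with $s\in\{+,-\}^n$ and $m\in\prod_i\cL_{\tau_i}$. Its vector is $\ket{\psi_{s,m}}:=\bigotimes_i\ket{\psi_{s_i,m_i}}$.

Given a set $D$ of points, call $(s,m)\in D$ \emph{paired} if $D$ contains a point $(s',m)$, with the same labels, such that $s$ and $s'$ differ in more than $\eps n$ positions. Let $b(D)$ be the number of paired points.

\begin{lemma}\label{lem:block}
Let $P$ be the projection onto the span of the vectors of the points of $D$. Then
\begin{align}
\Tr P\hat\sigma&\le w^{2n}|D|+4^nw^{(1-\eps)n},\label{eq:heavy}\\
\Tr P\hat\sigma&\le48^nw^{(2-\eps)n}|D|+(2w)^n\,b(D).\label{eq:light}
\end{align}
\end{lemma}

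\begin{proof}
Expand $\hat\sigma$ using \eqref{eq:sigmahat}. The $2^n$ terms have orthogonal supports. The sum of those with more than $\eps n$ factors $\kappa_{\tau_i}$ has norm at most $d^{-\eps n}\le w^{2n}$. The others have total trace at most $2^n(2w)^{(1-\eps)n}$. As $P$ has rank at most $|D|$, this gives \eqref{eq:heavy}.

For \eqref{eq:light} we show that the Gram matrix of the unpaired points is at least $\gamma\1$, where $\gamma:=16^{-n}w^{\eps n}$. At one position, identifying signs with $\pm1$,
\[
\langle\psi_{s,m}|\psi_{s',m'}\rangle=\delta_{mm'}(1-2w+wss')+wss' .
\]
Both summands are positive semi-definite matrices. Dropping the second at every position therefore gives a lower bound on the $n$-fold Gram matrix, and this lower bound is block diagonal in $m$. So it suffices to fix $m$ and to consider a set $F$ of sign strings at pairwise distance at most $\eps n$. For a coefficient vector $c$ supported on $F$, the quadratic form of the lower bound is
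\begin{equation}\label{eq:form}
\sum_{I\subseteq\{1,\dots,n\}}(1-2w)^{n-|I|}w^{|I|}\,|\hat c(I)|^2,\qquad\hat c(I):=\sum_sc(s)\prod_{i\in I}s_i .
\end{equation}
This is at least $2^{-n}w^{\eps n}\mu^2$, where $\mu:=\max_{|I|\le\eps n}|\hat c(I)|$.

Multiplying all strings by a fixed one changes the $\hat c(I)$ only by signs. We may thus assume that $F$ contains the all-plus string. Identify each string with the set $J$ of its minus signs, so that $c(J)=0$ for $|J|>\eps n$. For a set $U$ of positions,
\[
h(U):=\sum_{J\supseteq U}c(J)=\sum_sc(s)\prod_{i\in U}\frac{1-s_i}2=2^{-|U|}\sum_{I\subseteq U}(-1)^{|I|}\hat c(I).
\]
The first expression vanishes if $|U|>\eps n$. The last has modulus at most $\mu$ if $|U|\le\eps n$. By M\"obius inversion $c(J)=\sum_{U\supseteq J}(-1)^{|U\setminus J|}h(U)$, so $|c(J)|\le2^n\mu$ and $\|c\|^2\le8^n\mu^2$. Hence \eqref{eq:form} is at least $\gamma\|c\|^2$, as claimed.

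By Cauchy's interlacing theorem, the Gram matrix of all of $D$ has at most $b(D)$ eigenvalues below $\gamma$. The operator $V:=\sum_{(s,m)\in D}\kb{\psi_{s,m}}$ has the same nonzero eigenvalues, and its support projection is $P$. Therefore $P\le V/\gamma+P'$ for a projection $P'$ of rank at most $b(D)$. By \eqref{eq:sigmabounds},
\[
\Tr P\hat\sigma\le\frac{(3w^2)^n|D|}{\gamma}+(2w)^nb(D),
\]
which is \eqref{eq:light}.
\end{proof}

The proof shows the purpose of the vectors $\ket{r_m}$. They make the Gram matrix dominate one which is block diagonal in the labels, so that points with different labels cannot combine to produce further small eigenvalues. It remains to show that paired points are rare, and this is where the graph enters.

\begin{lemma}\label{lem:bin}
Let the graph be far from 3-colourable. For $C\subseteq\X^n$, let $P_C$ be the projection onto the sum of the supports of the states $\xi^{x_1}\otimes\dots\otimes\xi^{x_n}$ with $x\in C$. Then
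\[
\Tr P_C\,\rho_E^{\otimes n}\le(52\,w^{2-\eps})^n\,\frac{|C|}{|\cQ|^{\ell n}} .
\]
\end{lemma}

\begin{proof}
Let $\tau=(\tau_1,\dots,\tau_n)$ be independent tests. Call a string $x$ incident to $\tau$ if each $x_i$ is incident to $\tau_i$. Let $N_\tau$ be the number of incident strings in $C$, and let $D_\tau$ be the set of points formed by their signs and labels. Then
\begin{equation}\label{eq:EN}
|D_\tau|\le N_\tau,\qquad\bE_\tau N_\tau=\frac{|C|}{|\cQ|^{\ell n}} .
\end{equation}
The projection $P_C$ is block diagonal, and its block $\tau$ is the projection of Lemma~\ref{lem:block} for $D_\tau$. Call $\tau$ \emph{light} if $N_\tau<w^{-n}$. If $\tau$ is not light, the right-hand side of \eqref{eq:heavy} is at most $(1+4^n)w^{(2-\eps)n}N_\tau$. Using \eqref{eq:light} for light $\tau$, we obtain
\begin{equation}\label{eq:split}
\Tr P_C\,\rho_E^{\otimes n}\le48^nw^{(2-\eps)n}\,\bE_\tau N_\tau+(2w)^n\,\bE_\tau\big[\1[\tau\text{ light}]\,b(D_\tau)\big].
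\end{equation}

Let $L(s,q)$ be the number of strings in $C$ with sign string $s$ and question string $q$. Let $C'\subseteq C$ consist of the strings whose signs and questions satisfy $L(s,q)<w^{-n}$. If $\tau$ is light, all strings of $C$ incident to it lie in $C'$. Let $C_s$ be the set of strings in $C$ with sign string $s$.

Fix sign strings $s,s'$ which differ on a set $I$ with $|I|>\eps n$. Let $\Pi_{s,s'}(\tau)$ count the pairs $x\in C'\cap C_s$, $x'\in C'\cap C_{s'}$ which are both incident to $\tau$ and have equal reports at all positions in $I$. Every paired point gives rise to such a pair, so
\[
\1[\tau\text{ light}]\,b(D_\tau)\le\sum_{s,s'}\Pi_{s,s'}(\tau),
\]
where the sum is over sign strings at distance greater than $\eps n$.

Outside $I$, the strings $x$ and $x'$ must have the same questions $q_{I^c}$. These are uniform and independent of the tests in $I$. Condition on them. On $I$, the two strings take opposite questions of each test. Exchanging $q_+$ and $q_-$ at any position preserves the distribution of tests, so these are the two questions of an $\ell|I|$-fold test. Let $g(q_I,a_I)$ be the number of strings in $C'\cap C_s$ with questions $(q_I,q_{I^c})$ and with answers $a_I$ on $I$. Define $g'$ in the same way from $s'$. By Lemma~\ref{lem:game} and \eqref{eq:param}, the conditional expectation of $\Pi_{s,s'}$ is at most
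\[
\lambda^{\ell|I|}\,\|\bar g\|\,\|\bar g'\|\le\tfrac12w^{2n}\big(\|\bar g\|^2+\|\bar g'\|^2\big).
\]
By the definition of $C'$ we have $\bar g(q_I)^2\le w^{-n}L(s,q)$, and likewise for $g'$. Averaging over $q_{I^c}$ gives
\[
\bE_\tau\Pi_{s,s'}(\tau)\le w^n\,\frac{|C_s|+|C_{s'}|}{2\,|\cQ|^{\ell n}} .
\]
Summing over $s,s'$ bounds the last expectation in \eqref{eq:split} by $(2w)^n|C|/|\cQ|^{\ell n}$. The lemma follows from \eqref{eq:EN} and $48^n+4^n\le52^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}(ii)]
Put $\beta:=1/\log|\X|$. For each key $z$, let $C_z^+$ be the set of strings within Hamming distance $\beta n$ of the bin $f^{-1}(z)$. Then
\[
|C_z^+|\le2^n|\X|^{\beta n}\,|f^{-1}(z)|=4^n|f^{-1}(z)| .
\]
The state $\rho_E^x$ is obtained by replacing $x$, with probability $\eta$, by a uniform symbol and then preparing the corresponding state $\xi$. The probability that more than $\beta n$ of the $n$ symbols are replaced is at most $2^n\eta^{\beta n}\le(2w^2)^n$. Hence
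\[
\sum_z\Tr\rho_z(\1-P_{C_z^+})\le(2w^2)^n .
\]
We use $\Lambda=P_{C_z^+}$ in \eqref{eq:O} and \eqref{eq:SO}. Since $|\X|^n=2^n|\cQ|^{\ell n}M$, Lemma~\ref{lem:bin} gives
\[
S(f)\le(2w^2)^n+\frac{(52\,w^{2-\eps})^n\,4^n\,|\X|^n}{M\,|\cQ|^{\ell n}}=(2w^2)^n+(416\,w^{2-\eps})^n\le(418\,w^{2-\eps})^n. \qedhere
\]
\end{proof}

\section{Hardness for secure communication}

Salzmann and Datta \cite{SD} interpret the strong converse as total insecurity: Eve identifies an encrypted message once she knows a small random set containing it. We show that the speed at which her error vanishes is hard to approximate as well, already for sets of two messages.

As in \cite{SD}, an \emph{encryption scheme} is a map $(z,m)\mapsto\cE_z(m)$ from $\Z_n\times\Z_n$ to $\Z_n$ which is a bijection in each argument. The one-time pad is an example. Let $M\ge2$. Two distinct messages $m_0,m_1$ are drawn uniformly and announced. Alice picks one of them with a fair coin and publishes its encryption under the key $f(X^n)$. Let $p_{\rm err}(f)$ be Eve's minimal probability of naming the wrong message, averaged over the pair. For $R>0$ put
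\[
sc_{\rm msg}(R):=\liminf_{n\to\infty}\frac{-\log\max_fp_{\rm err}(f)}{n}.
\]

\begin{theorem}\label{thm:messages}
The exponent $sc_{\rm msg}(R)$ does not depend on the encryption scheme, and Theorem~\ref{thm:main} holds with $sc_{\rm msg}$ in place of $sc_1$.
\end{theorem}

\begin{proof}
For a ciphertext $k$, let $z_i(k)$ be the key which encrypts $m_i$ to $k$. For a fixed pair of messages, Eve's minimal error is $\frac12\sum_kO(\rho_{z_0(k)},\rho_{z_1(k)})$. For fixed $k$, the correspondence between messages and keys is a bijection. So $(z_0(k),z_1(k))$ is a uniform pair of distinct keys, and
\begin{equation}\label{eq:perr}
p_{\rm err}(f)=\frac1{2(M-1)}\sum_{z\ne z'}O(\rho_z,\rho_{z'}).
\end{equation}
This expression does not involve the scheme. By concavity, monotonicity and $M-1\ge M/2$,
\[
p_{\rm err}(f)\le\frac12\sum_zO\Big(\rho_z,\frac{\rho_E^{\otimes n}}{M-1}\Big)\le S(f).
\]
Now take the source of Section~\ref{sec:source}. If the graph is far from 3-colourable, Proposition~\ref{prop:gap}(ii) gives $p_{\rm err}(f)\le(418\,w^{2-\eps})^n$ for every $f$. If it is 3-colourable, Proposition~\ref{prop:gap}(i) and \eqref{eq:perr} give an $f$ with $p_{\rm err}(f)\ge\frac14(w/2)^n$. These bounds have the same exponents as those used in the proof of Theorem~\ref{thm:main}, and the same choice of parameters completes the argument.
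\end{proof}

\end{document}
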